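\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,bm,a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\PDS}{\mathrm{PDS}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\btheta}{\bm\theta}
\newcommand{\bphi}{\bm\phi}
\newcommand{\bfeta}{\bm\eta}
\newcommand{\bgamma}{\bm\gamma}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
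\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Variance stabilizing mappings for structured covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all linear covariance structures for which the limiting variance of the usual estimators of the variance components can be made constant by a change of parameters. This is possible if and only if the structure is congruent to a direct sum of diagonal structures, each with at most two parameters of its own. In that case one explicit scale invariant mapping, which extends Fisher's transformation of the intraclass correlation, serves for maximum likelihood estimators, M-estimators and S-estimators at all elliptically contoured distributions. In all other cases no stabilizing mapping exists on any open set of parameters. We also determine all structures for which the limiting variance can be made constant up to a scalar factor. Exactly one further family appears, whose parameter sets are Lorentz cones. Together, these results classify the linear covariance structures whose space of shapes has constant curvature. We apply them to linear mixed effects models, where the existence of a stabilizing mapping can be read off from the design matrices.
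\end{abstract}

\section{Introduction}
\label{sec:introduction}
The precision of an estimated covariance matrix depends on the matrix that is being estimated. A classical remedy is to transform the estimator in such a way that its limiting variance is free of the parameter. The logarithm does this for a single variance, and Fisher~\cite{fisher1921} found such a transformation for the intraclass correlation. Both concern a covariance matrix of the form
\[
\bV(\btheta)=\theta_1\bL_1+\cdots+\theta_\ell\bL_\ell,
\]
with known symmetric $k\times k$ matrices $\bL_j$ and unknown variance components $\theta_j$. Linear structures of this kind arise in mixed effects models, in designed experiments, and for stationary time series.

The limiting behavior of estimators $\btheta_n$ for $\btheta$ hardly depends on the method of estimation. Extending results of Lopuha\"a \emph{et al}~\cite{lgr2023}, Lopuha\"a~\cite{lopuhaa2024} considers a class of estimators that contains maximum likelihood estimators, M-estimators and S-estimators. He shows, under regularity conditions, that at an elliptically contoured distribution $\sqrt n(\btheta_n-\btheta)$ has a centered normal limit with variance
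\begin{equation}
\label{def:W}
\bW(\btheta)=2\sigma_1\bJ(\btheta)^{-1}+\sigma_2\btheta\btheta^T,
\qquad
\bJ(\btheta)=\bL^T\left(\bV(\btheta)^{-1}\otimes\bV(\btheta)^{-1}\right)\bL.
\end{equation}
Here $\bL$ has columns $\vc(\bL_j)$, and the scalars $\sigma_1$ and $\sigma_2$ do not depend on $\btheta$. See~\cite{lopuhaa2025} for corresponding results on MM-estimators. For a scale invariant mapping $H$, the limiting variance of $H(\btheta_n)$ is $2\sigma_1H'\bJ^{-1}H'^T$, see Theorem~3 in~\cite{lopuhaa2024}, and Tyler~\cite{tyler1983} for the unstructured case. Example~5 in~\cite{lopuhaa2024} compares the normalizations $\btheta/\|\btheta\|$ and $\btheta/|\bV(\btheta)|^{1/k}$, and finds that the second one has the simpler limiting variance. This raises the question how far the simplification can go. For which structures is there a normalization of the variance components whose limiting variance is just $2\sigma_1\bI_{\ell-1}$? Such a mapping would stabilize all of the above estimators at once.

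Holland~\cite{holland1973} showed that multivariate stabilizing transformations need not exist. They exist locally precisely when the inverse of the limiting variance is a flat Riemannian metric, see also Kass and Vos~\cite{kass&vos1997}. For an unstructured covariance matrix with $k\geq2$ this metric is not flat, see Skovgaard~\cite{skovgaard1984}. Recent work of Archakov and Hansen~\cite{archakov&hansen2026a,archakov&hansen2026b} on correlation matrices concerns approximate and local stabilization. In our setting $\bJ$ is the Hessian of $-\log|\bV(\btheta)|$. Totaro~\cite{totaro2004} studies Hessian metrics of homogeneous polynomials, gives families whose level sets have constant curvature, and raises the problem of classifying such polynomials. Flatness amounts to the so-called associativity equations, whose local solutions depend on arbitrary functions, see~\cite{totaro2004} and Ferapontov~\cite{ferapontov2004}. To our knowledge it has not been determined which solutions come from a covariance structure.

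Our first objective is to answer this question. We show that a stabilizing mapping exists if and only if, after linear changes of the observations and of the parameters, $\bV$ is a direct sum of diagonal structures with at most two parameters each. Sufficiency is a one-dimensional integration. The content of the result is that there are no other examples, for any $k$ and $\ell$, not even on a small open set of parameters.

Our second objective concerns the weaker requirement that the transformed components are asymptotically independent with a common variance, which may depend on $\btheta$. This admits exactly one additional family of structures, of which the unstructured $2\times2$ matrix is the smallest member.

One step in the proof adapts an argument from Hilbert geometry. Foertsch and Karlsson~\cite{foertsch&karlsson2005} prove that the Hilbert metric of a convex domain is isometric to a normed space only for a simplex, and Colbois and Verovic~\cite{colbois&verovic2008} prove that it is quasi-isometric to a normed space only for a polytope. We borrow their idea of counting rays that move apart at maximal speed. However, the Hilbert metric only depends on the set of admissible parameters, and Example~\ref{ex:arms} shows that this set does not decide our question. The remaining obstructions are found by continuing $\bJ$ to parameters for which $\bV(\btheta)$ is no longer a covariance matrix.

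In Section~\ref{sec:curvature} we express the curvature in terms of the projection used in~\cite{lopuhaa2024}. Sections~\ref{sec:constant} and~\ref{sec:spherical} contain the two classifications, and in Section~\ref{sec:application} we apply the first one to mixed effects models. The proofs are collected in the appendix.

\section{Curvature of a linear covariance structure}
\label{sec:curvature}
Let $\PDS(k)$ denote the positive definite symmetric $k\times k$ matrices. By a \emph{structure} we mean an injective linear mapping $\bV$ from $\R^\ell$ to the symmetric $k\times k$ matrices, for which the parameter set
\[
\Theta=\{\btheta\in\R^\ell:\bV(\btheta)\in\PDS(k)\}
\]
is not empty. Then $\Theta$ is an open convex cone that contains no line. We write $\cL=\bV(\R^\ell)$. For nonsingular matrices $\bA$ and $\bT$, the structure $\bphi\mapsto\bA\bV(\bT\bphi)\bA^T$ is called \emph{equivalent} to $\bV$. Throughout, $\sigma_1>0$ and $\sigma_2>-2\sigma_1/k$ are fixed, so that $\bW$ in~\eqref{def:W} is positive definite.

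We regard $\bJ$ and $\bW^{-1}$ as Riemannian metrics on $\Theta$. Define the logarithmic scale and the space of shapes by
\[
s(\btheta)=\frac1k\log|\bV(\btheta)|,
\qquad
\Theta_1=\{\btheta\in\Theta:|\bV(\btheta)|=1\},
\]
and let $\bJ_1$ be the restriction of $\bJ$ to $\Theta_1$. We say that $\bV$ has \emph{constant curvature} $c$ if all sectional curvatures of $(\Theta_1,\bJ_1)$ are equal to $c$, and that $\bV$ is \emph{flat} if this holds with $c=0$.

Equivalent structures have isometric metrics $\bJ$, so that at any given point we may assume $\bV(\btheta)=\bI_k$. The projection $\Pi_L$ of~\cite{lopuhaa2024} is then the orthogonal projection $\Pi$ on $\cL$ for the inner product $\langle\bA,\bB\rangle=\tr(\bA\bB)$. Let $\bA\circ\bB=(\bA\bB+\bB\bA)/2$. The next lemma translates known facts about Hessian metrics, see Section~2 in~\cite{totaro2004}.

\begin{lemma}
\label{lem:curvature}
Let $\bV$ be a structure.
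\begin{itemize}
\item[(i)]
If $\R\times\Theta_1$ is identified with $\Theta$ by $(s,\btheta)\mapsto e^s\btheta$, then
\[
\bJ=k\,\dd s^2+\bJ_1,
\qquad
\bW^{-1}=\frac{k}{2\sigma_1+k\sigma_2}\,\dd s^2+\frac1{2\sigma_1}\bJ_1.
\]
\item[(ii)]
At a point where $\bV(\btheta)=\bI_k$, the sectional curvature of $\Theta_1$ in the plane of two orthonormal matrices $\bA,\bB\in\cL$ with trace zero equals
\[
R(\bA,\bB)=\|\Pi(\bA\circ\bB)\|^2-\langle\Pi(\bA^2),\Pi(\bB^2)\rangle.
\]
Moreover, $R(\bA+t\bI_k,\bB)=R(\bA,\bB)$ for all $t\in\R$.
\item[(iii)]
If the curvature equals $c$ on a nonempty open subset of $\Theta_1$, then $\bV$ has constant curvature~$c$. In that case, so does every structure that is a limit of structures equivalent to $\bV$.
\end{itemize}
\end{lemma}

Note that $\sigma_1$ and $\sigma_2$ only rescale the two factors in part~(i). This is why the classifications below depend neither on the estimator nor on the elliptical distribution.

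\section{Mappings with a constant limiting variance}
\label{sec:constant}
We call a structure \emph{split} if it is equivalent to
\begin{equation}
\label{def:split}
\diag\big(\bD_1(\bphi_1),\ldots,\bD_q(\bphi_q)\big),
\qquad
\bphi=(\bphi_1,\ldots,\bphi_q)\in\R^\ell,
\end{equation}
where each $\bphi_i$ has one or two coordinates and each $\bD_i$ is a structure of diagonal $k_i\times k_i$ matrices. A mapping $H$ is homogeneous of order zero if $H(\alpha\btheta)=H(\btheta)$ for $\alpha>0$. Our main result is the following.

\begin{theorem}
\label{th:constant}
For a structure $\bV$ with $\ell\geq2$, the following statements are equivalent.
\begin{itemize}
\item[(i)]
There are a nonempty open set $U\subset\Theta$ and a continuously differentiable $H:U\to\R^\ell$, such that $H'\bW H'^T$ is constant and nonsingular on $U$.
\item[(ii)]
There are a nonempty open cone $U\subset\Theta$ and a continuously differentiable $H:U\to\R^{\ell-1}$, homogeneous of order zero, such that $H'\bW H'^T$ is constant and nonsingular on $U$.
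\item[(iii)]
$\bV$ is flat.
\item[(iv)]
$\bV$ is split.
\end{itemize}
If these hold, then there is a smooth $H:\Theta\to\R^{\ell-1}$, homogeneous of order zero, such that $H'\bW H'^T=2\sigma_1\bI_{\ell-1}$ for all $\btheta$, $\sigma_1$ and $\sigma_2$. It maps $\Theta_1$ diffeomorphically onto $\R^{\ell-1}$ and is unique up to a Euclidean isometry.
\end{theorem}

The mapping $H$ is explicit. After a further equivalence, a block in~\eqref{def:split} with two parameters has diagonal elements $\phi_{i1}+\lambda_{ij}\phi_{i2}$, $j=1,\ldots,k_i$, with $0=\min_j\lambda_{ij}<\max_j\lambda_{ij}$. For such a block define
\begin{equation}
\label{def:z}
z_i=\int_0^{\phi_{i2}/\phi_{i1}}
\Bigg\{
\sum_{j=1}^{k_i}\left(\frac{\lambda_{ij}}{1+\lambda_{ij}t}\right)^2
-\frac1{k_i}\Bigg(\sum_{j=1}^{k_i}\frac{\lambda_{ij}}{1+\lambda_{ij}t}\Bigg)^2
\Bigg\}^{1/2}\dd t,
\end{equation}
and for every block let $s_i=k_i^{-1/2}\log|\bD_i(\bphi_i)|$. Then $H$ consists of the $z_i$, together with the inner products of $(s_1,\ldots,s_q)$ with $q-1$ orthonormal vectors that are orthogonal to $(\sqrt{k_1},\ldots,\sqrt{k_q})$. For each estimator with limiting variance~\eqref{def:W}, the set
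\[
\left\{\btheta\in\Theta:n\|H(\btheta_n)-H(\btheta)\|^2\leq2\sigma_1\chi^2_{\ell-1,1-\alpha}\right\}
\]
is then an asymptotic confidence region of level $1-\alpha$ for the direction of $\btheta$.

\begin{example}[One random factor]
\label{ex:oneway}
Suppose that the $k$ measurements on a subject fall into $g<k$ groups of sizes $n_1,\ldots,n_g$, and that $\bV(\btheta)=\theta_1\bI_k+\theta_2\bZ\bZ^T$, where $\bZ$ indicates group membership. There is one block, and the $\lambda_{1j}$ are $n_1,\ldots,n_g$ and $k-g$ zeros. If all groups have size $\nu$, then~\eqref{def:z} becomes
\[
z_1=\sqrt{\frac{g(k-g)}k}\,\log\frac{1+(\nu-1)\varrho}{1-\varrho},
\qquad
\varrho=\frac{\theta_2}{\theta_1+\theta_2},
\]
which is a multiple of Fisher's transformation of the intraclass correlation $\varrho$.
\end{example}

\begin{remark}
\label{rem:inverse}
When the inverse covariance matrix of a normal distribution equals $\bV(\btheta)$, the Fisher information for $\btheta$ is again $\bJ/2$. Hence Theorem~\ref{th:constant}, and Theorem~\ref{th:spherical} below, also apply to maximum likelihood estimators in linear models for the inverse covariance, such as colored graphical models.
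\end{remark}

\section{Mappings with a spherical limiting variance}
\label{sec:spherical}
If $\bV$ is not split, one may still ask for parameters in which the limiting variance is a multiple of the identity, so that only a single standard error has to be estimated. We say that a structure with $\ell\geq3$ is of \emph{Lorentz type} if, for some $1\leq m\leq k/2$, it is equivalent to
\begin{equation}
\label{def:lorentz}
\begin{pmatrix}
\phi_1\bI_m & \bC(\bb)^T\\
\bC(\bb) & \phi_2\bI_{k-m}
\end{pmatrix},
\qquad
(\phi_1,\phi_2,\bb)\in\R\times\R\times\R^{\ell-2},
\end{equation}
where $\bC$ is linear and $\bC(\bb)^T\bC(\bb)=\|\bb\|^2\bI_m$. The parameter set of~\eqref{def:lorentz} is the Lorentz cone given by $\phi_2>0$ and $\phi_1\phi_2>\|\bb\|^2$.

\begin{theorem}
\label{th:spherical}
For a structure $\bV$ with $\ell\geq3$, the following statements are equivalent.
\begin{itemize}
\item[(i)]
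There are a nonempty open set $U\subset\Theta$, a smooth $H:U\to\R^\ell$ and a positive function $h$, such that $H'\bW H'^T=h(\btheta)\bI_\ell$ on $U$.
\item[(ii)]
$\bV$ has constant curvature.
\item[(iii)]
$\bV$ is split or of Lorentz type.
\end{itemize}
The structure~\eqref{def:lorentz} has curvature $-k/(4m(k-m))$.
\end{theorem}

Again the mapping can be written down. For the structure~\eqref{def:lorentz}, let
\[
\rho=\frac{\sqrt{\phi_1\phi_2-\|\bb\|^2}}{\phi_2},
\qquad
a^2=\frac{4m(k-m)}k,
\qquad
\omega^2=\frac{2k\sigma_1}{a^2(2\sigma_1+k\sigma_2)}.
\]
Then
\begin{equation}
\label{def:H lorentz}
H=\Big(a\rho\cos(\omega s),\,a\rho\sin(\omega s),\,\sqrt{2m}\,\bb/\phi_2\Big)
\end{equation}
has limiting variance $2\sigma_1\rho^2\bI_\ell$ on all of $\Theta$. In contrast to the mapping in Theorem~\ref{th:constant}, it depends on $\sigma_2/\sigma_1$ and is only locally injective.

\begin{example}[Regression on uncorrelated variables]
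Take $m=1$, $\ell=k+1$ and $\bC(\bb)=\bb$. Then~\eqref{def:lorentz} is the joint covariance of a response and $k-1$ uncorrelated explanatory variables with equal variances. The vector $\bb/\phi_2$ contains the regression coefficients, and $\rho^2$ is the residual variance divided by~$\phi_2$. For $k=2$ this is the unstructured covariance matrix.
\end{example}

\section{Application}
\label{sec:application}
In a linear mixed effects model with independent homoscedastic errors one has $\bL_1=\bI_k$. The condition in Theorem~\ref{th:constant} can then be checked as follows.

\begin{corollary}
\label{cor:mixed}
Let $\bV$ be a structure with $\bL_1=\bI_k$.
\begin{itemize}
\item[(i)]
$\bV$ is split if and only if the $\bL_j$ commute and their vectors of joint eigenvalues lie in $E_1\cup\cdots\cup E_q$, for some decomposition $\R^\ell=E_1\oplus\cdots\oplus E_q$ with $\dim E_i\leq2$.
\item[(ii)]
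If each $\bL_j$ is a multiple of an orthogonal projection, then $\bV$ is split if and only if $\cL$ is closed under matrix multiplication.
\end{itemize}
\end{corollary}

Part~(ii) applies whenever all levels of each random factor occur equally often. Among such models, those with a stabilizing mapping are exactly the ones with an orthogonal block structure in the sense of Nelder~\cite{nelder1965} and unrestricted stratum variances. For $\ell=3$, part~(i) requires that $\bL_2$ and $\bL_3$ commute, and that all but one of their distinct pairs of joint eigenvalues lie on a line in the plane.

\begin{example}[Two crossed factors]
Suppose that the measurements on a subject form an $a\times b$ table, $a,b\geq2$, with random row and column effects. With $\bE_a$ the $a\times a$ matrix of ones,
\[
\bV(\btheta)=\theta_1\bI_{ab}+\theta_2(\bI_a\otimes\bE_b)+\theta_3(\bE_a\otimes\bI_b).
\]
Since $\bL_2\bL_3=\bE_{ab}\notin\cL$, there is no stabilizing mapping, although the design is balanced. Adding a random intercept, which contributes $\theta_4\bE_{ab}$, gives a model that does have one.
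\end{example}

\begin{example}[Two sets of groups]
\label{ex:arms}
Suppose that the groups in Example~\ref{ex:oneway} are of two kinds, each with its own variance component. Let $n_i$ and $n_j'$ be the sizes of the groups of the first and second kind. The pairs of joint eigenvalues are $(0,0)$, $(n_i,0)$ and $(0,n_j')$. Hence a stabilizing mapping exists if and only if the groups of at least one kind all have the same size. Yet for all group sizes, $\Theta$ is given by three linear inequalities, and is linearly isomorphic to the positive orthant.
\end{example}

\begin{example}[Stationary and unstructured covariances]
For $k\geq3$, consider the symmetric Toeplitz matrices, or all symmetric matrices. Both structures contain $\bI_k$ and the matrices that indicate lag $1$ and lag $k-1$. The last two do not commute, so neither structure is split. Both also contain the rank one matrices with elements $1$ and $(-1)^{i-j}$, whose sum is singular. In a Lorentz cone the sum of two non-proportional boundary points is an interior point, so neither structure is of Lorentz type. Thus the limiting variance cannot be made spherical on any open set.
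\end{example}

\appendix

\section{Proofs}
We write $p(\btheta)=|\bV(\btheta)|$, and $F$ for minus the logarithm of the absolute value of $p$. Subscripts of $F$ denote partial derivatives, and $F^{ab}$ are the elements of the inverse of the Hessian $F''$.

\paragraph{Proof of Lemma~\ref{lem:curvature}.}
\begin{proof}
We have $\bJ=F''$, and homogeneity of $p$ gives $\bJ\btheta=k\nabla s$ and $\btheta^T\bJ\btheta=k$. Hence rays are $\bJ$-orthogonal to the level sets of $s$. Since multiplication by a positive scalar is an isometry, the first formula in~(i) follows. The second follows because $\bW\bJ$ acts as $2\sigma_1+k\sigma_2$ on $\btheta$, and as $2\sigma_1$ on its $\bJ$-orthogonal complement.

According to Section~2 in~\cite{totaro2004}, in any linear coordinates the curvature tensor of $F''$ satisfies
\begin{equation}
\label{eq:curvature}
R_{ijij}=\frac14\sum_{a,b}F^{ab}\left(F_{ija}F_{ijb}-F_{iia}F_{jjb}\right).
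\end{equation}
Where $\bV(\btheta)=\bI_k$, the second and third derivatives of $F$ in directions $\bA,\bB,\bC\in\cL$ are $\langle\bA,\bB\rangle$ and $-2\langle\bA\circ\bB,\bC\rangle$. Together with~(i), this gives the formula in~(ii). Replacing $\bA$ by $\bA+t\bI_k$ adds $2t\,\tr(\bA\bB^2)+t^2\|\bB\|^2$ to both of its terms.

By~(i), constant curvature $c$ means that $R_{ijij}=c(G_{ii}G_{jj}-G_{ij}^2)$ in all linear coordinates, where $G=\bJ-k\nabla s\nabla s^T$. Both sides are rational in $\btheta$ and in the elements of $\bL$, and have no pole where $p\ne0$ and $F''$ is nonsingular. This proves~(iii).
\end{proof}

\paragraph{Proof of Theorem~\ref{th:constant}.}
The main task is to show that a flat structure is split. We first show that its parameter set is an orthant, next we treat the case $\ell=3$, and then we reduce the general case to this one. The idea of the first step comes from~\cite{foertsch&karlsson2005,colbois&verovic2008}.

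\begin{lemma}
\label{lem:orthant}
If $\bV$ is flat, then $\Theta=(0,\infty)^\ell$ in suitable linear coordinates.
\end{lemma}
\begin{proof}
Assume that $\bV(\btheta_0)=\bI_k$. With the metric $\tr((\bC^{-1}\dd\bC)^2)$, the space $\PDS(k)$ is complete, and the squared distance between $\bC_1$ and $\bC_2$ is $\sum_j\log^2\lambda_j$, where the $\lambda_j$ are the eigenvalues of $\bC_1^{-1}\bC_2$, see Chapter~6 in~\cite{bhatia2007}. The mapping $\bV$ embeds $\Theta$ as a closed submanifold with induced metric $\bJ$. Hence $\Theta$ is complete, and its distances are at least those in $\PDS(k)$. It follows that $\Theta_1$ is complete, simply connected and flat, and therefore Euclidean. By Lemma~\ref{lem:curvature}(i), there is an isometry $\Phi:\Theta\to\R^\ell$ with first coordinate $\sqrt k\,s$.

Consider the kernels of $\bV(\bfeta)$, $\bfeta\in\partial\Theta$, and call such a kernel minimal if it does not properly contain another one. Because $\ker\bV(\bfeta+\bfeta')=\ker\bV(\bfeta)\cap\ker\bV(\bfeta')$ for boundary points $\bfeta$ and $\bfeta'$, distinct minimal kernels intersect in $\{\mathbf0\}$. Let $K_i=\ker\bV(\bfeta_i)$, $i=1,\ldots,N$, be distinct minimal kernels, with dimensions $m_i$, and put
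\[
\bgamma_i(t)=\bfeta_i+e^{-t}\btheta_0,\qquad t\geq0.
\]
The squared speed of $\bgamma_i$ is $\sum_j(1+e^t\mu_j)^{-2}$, where the $\mu_j$ are the eigenvalues of $\bV(\bfeta_i)$, and this tends to $m_i$. Therefore, along a common sequence $t\to\infty$, each $\Phi(\bgamma_i(t))/t$ converges to a vector $\be_i$ with $\|\be_i\|^2\leq m_i$ and first coordinate $-m_i/\sqrt k$.

Let $i\neq j$. The quadratic form of $\bV(\bfeta_j)$ is positive definite on $K_i$, and that of $\bV(\bfeta_i)$ is positive definite on $K_j$. By the minimax characterization of eigenvalues, there is an $\epsilon>0$ such that $\bV(\bgamma_i(t))^{-1}\bV(\bgamma_j(t))$ has $m_i$ eigenvalues of at least $\epsilon e^t$, and $m_j$ eigenvalues of at most $e^{-t}/\epsilon$. This gives $\|\be_i-\be_j\|^2\geq m_i+m_j$, so that $\be_i^T\be_j\leq0$.

If $\sum a_i\be_i=\mathbf0$, then $\bv=\sum_{a_i>0}a_i\be_i=\sum_{a_j<0}|a_j|\be_j$ satisfies $\|\bv\|^2\leq0$, and the first coordinate of $\bv$ shows that all $a_i$ vanish. So there are at most $\ell$ minimal kernels. Let $K_1,\ldots,K_N$ be all of them, choose nonzero $\bu_i\in K_i$, and put $f_i(\btheta)=\bu_i^T\bV(\btheta)\bu_i$. These linear forms are positive on $\Theta$, and at every boundary point one of them vanishes. Hence $\Theta=\{f_1>0,\ldots,f_N>0\}$. Since $\Theta$ contains no line, $N=\ell$ and the $f_i$ are linearly independent.
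\end{proof}

\begin{lemma}
\label{lem:three}
If $\ell=3$ and $\bV$ is flat, then in suitable linear coordinates $p$ is the product of a power of the first coordinate and a form in the other two.
\end{lemma}
\begin{proof}
The right hand side of~\eqref{eq:curvature} is a rational function that vanishes on $\Theta$. It therefore vanishes at every point of $\R^3$ where $p\neq0$ and $F''$ is nonsingular.

\emph{Step 1: $p$ is a product of real linear forms.}
We may assume that $\bV=x\bI_k+y\bA+w\bB$. By Rellich's theorem~\cite[Ch.~II, Sec.~6]{kato1976}, the eigenvalues of $\bA+w\bB$ are given by distinct real analytic functions $\mu_j(w)$ with multiplicities $m_j$. For $y>0$ we have $p=\prod_j(x+y\mu_j(w/y))^{m_j}$, so it suffices to show that all $\mu_j$ are affine.

Suppose that $\mu_1$ is not, and let $m=m_1$. Then $m<k$, because the trace is affine. Choose a point at which $\mu_1''\ne0$ and $\mu_1$ differs from all other $\mu_j$. After a linear change of coordinates this point is $0$, and $\mu_1(w)=\kappa w^2+O(w^3)$ with $\kappa\neq0$. As $\epsilon\to0$, the polynomials $\epsilon^{-2m}p(-2\kappa\epsilon^2x,y,\epsilon w)$ converge on $y>0$, and hence coefficientwise, to a nonzero multiple of $y^{k-m}(x-w^2/(2y))^m$. For this limit, at the point $(1,1,0)$, we have $F''=\diag(m,k-m,m)$ and
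\[
\nabla F_{xx}=(-2m,0,0),\qquad\nabla F_{ww}=(-m,-m,0),\qquad\nabla F_{xw}=(0,0,-m).
\]
Then~\eqref{eq:curvature} gives $R_{xwxw}=-m/4$, whereas by continuity it must be zero.

\emph{Step 2: expansion along a line.}
Write $p$ as a multiple of $f_0^{m_0}\cdots f_N^{m_N}$, with pairwise non-proportional linear forms $f_j$. They span the dual of $\R^3$, since $\bJ$ is nonsingular. If there are three of them we are done. Otherwise, view them as lines in the projective plane, and take three that form a triangle, and a fourth. The fourth line contains at most one vertex, so some side meets the other three lines in three distinct points. Let this side be $f_0$. After rescaling the forms, there are coordinates with
\[
f_0=x,\qquad f_j=a_jx+y-\tau_jw,\quad j=1,\ldots,N,
\]
where the $\tau_j$ take at least three values. We show that, after a further change of coordinates, all $a_j$ are zero.

Consider the point $\btheta=(x,t,1)$, with $t$ different from all $\tau_j$ and $x\neq0$ small. Put $z_j=1/(t-\tau_j+a_jx)$. We regard $a$, $\tau$ and $z$ as vectors in $\R^N$, multiply vectors coordinatewise, and use the inner product $\langle u,v\rangle=\sum m_ju_jv_j$ on both $\R^N$ and $\R^{1+N}$. Represent a direction $\bv\in\R^3$ by the vector $(f_j(\bv)/f_j(\btheta))_{j=0}^N$. These vectors form the three-dimensional space spanned by
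\[
\xi=(1,xaz),\qquad\zeta=(0,z),\qquad(0,\tau z),
\]
on which the second and third derivatives of $F$ are $\langle u,v\rangle$ and $-2\langle uv,v'\rangle$. Let $\Pi^\perp$ be the projection on the orthogonal complement of this space. Since $\langle\xi^2,\zeta^2\rangle=\|\xi\zeta\|^2$ and $\Pi^\perp\xi=0$, the vanishing of~\eqref{eq:curvature} gives
\begin{equation}
\label{eq:gauss}
\langle\Pi^\perp(\xi^2-\xi),\zeta^2\rangle=\|\Pi^\perp(\xi\zeta)\|^2.
\end{equation}
Let $Q$ be the projection in $\R^N$ on the orthogonal complement of $z$ and $\tau z$. For $u,v\in\R^N$,
\[
\langle\Pi^\perp(0,u),(0,v)\rangle
=\langle Qu,v\rangle-\frac{x^2\langle Q(az),u\rangle\langle Q(az),v\rangle}{m_0+x^2\|Q(az)\|^2}.
\]
Furthermore $Q(zu)=z\widetilde u$, where $\widetilde u$ is the residual of $u$ after least squares regression on $1$ and $\tau$ with weights $m_jz_j^2$. Write $[u]=\sum_{j\geq1}m_ju_j$. Because $\xi^2-\xi=(0,x^2a^2z^2-xaz)$ and $\xi\zeta=(0,xaz^2)$, division of~\eqref{eq:gauss} by $x$ yields
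\begin{equation}
\label{eq:expansion}
[z^2\widetilde a\widetilde z]-x[a^2z^3\widetilde z]+x\big[z^2(\widetilde{az})^2\big]=O(x^2),
\qquad x\to0.
\end{equation}
All brackets are smooth functions of $x$ near $0$.

At $x=0$, equation~\eqref{eq:expansion} reads $[z^3\widetilde a]=0$. The normal equations are $[z^2\widetilde a]=[z^2\tau\widetilde a]=0$, and since $\tau z=tz-1$, also $[z^3\tau\widetilde a]=0$. Differentiation of the normal equations with respect to $t$ now gives $[z^2\partial_t\widetilde a]=[z^2\tau\partial_t\widetilde a]=0$. As $\partial_t\widetilde a$ is a linear combination of $1$ and $\tau$, it must vanish. Hence $\widetilde a=a-\alpha-\beta\tau$ for all $t$ in an interval, with constants $\alpha$ and $\beta$. Taking $y+\alpha x$ and $w-\beta x$ as new coordinates, we may assume that $\alpha=\beta=0$. Then $\sum_jm_ja_j/(t-\tau_j)^2$ vanishes identically, so that $\sum m_ja_j=0$ over each set of indices with a common value of $\tau_j$. It follows that at $x=0$ we have $\widetilde a=a$ and $\widetilde{az}=az$, for all $t$.

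Next, differentiate~\eqref{eq:expansion} with respect to $x$ at $0$. We have $\partial_xz=-az^2$, and the derivatives of the fitted values do not contribute, because of the normal equations. The first bracket therefore has derivative $-2[a^2z^3\widetilde z]-[a^2z^4]$, and the other two terms contribute $-[a^2z^3\widetilde z]+[a^2z^4]$. We conclude that, at $x=0$,
\begin{equation}
\label{eq:key}
\sum_{j=1}^Nm_ja_j^2z_j^2\pi_j=0,\qquad\text{where }\pi=z\widetilde z=Q(z^2).
\end{equation}

\emph{Step 3: a pole of~\eqref{eq:key}.}
At $x=0$, the kernel of $Q$ is spanned by $1$ and $z$. Fix a value $\tau_*$ among the $\tau_j$, let $G=\{j:\tau_j=\tau_*\}$, and take $t=\tau_*+\epsilon$ with $\epsilon\to0$. Let $\mu$ be the mean of $1/(\tau_*-\tau_j)$ over $j\notin G$, with weights $m_j$. Put $d_j=1/(\tau_*-\tau_j)-\mu$ for $j\notin G$, and $d_j=0$ for $j\in G$. Since $\tau$ takes at least three values, $d\ne0$. Now
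\[
\epsilon\pi=Q\big((\epsilon z-1)(z-\mu)\big).
\]
The argument of $Q$ vanishes on $G$ and tends to $-d$. The kernel of $Q$ tends to the span of $1$ and the indicator of $G$, which is orthogonal to $d$. Hence $\epsilon\pi\to-d$. On $G$ the vector $\pi$ has a constant value $\pi_G$, and $\langle\pi,z\rangle=0$ gives
\[
\pi_G\sum_{j\in G}m_j=-\sum_{j\notin G}m_j\epsilon\pi_jz_j\to\|d\|^2>0.
\]
Multiplying~\eqref{eq:key} by $\epsilon^2$, we find $\pi_G\sum_{j\in G}m_ja_j^2=O(\epsilon)$, so that $a_j=0$ on $G$. Since $\tau_*$ was arbitrary, $f_1,\ldots,f_N$ do not involve $x$.
\end{proof}

\begin{lemma}
\label{lem:split}
A flat structure is split.
\end{lemma}
\begin{proof}
A structure with at most two parameters can be diagonalized by congruence, so let $\ell\geq3$. By Lemma~\ref{lem:orthant} we may assume that $\Theta=(0,\infty)^\ell$. Then each $\bL_j$ is positive semidefinite, and $p$ is divisible by $\theta_1\cdots\theta_\ell$. For $S\subset\{1,\ldots,\ell\}$, let $U_S$ be the sum of the column spaces of $\bL_j$, $j\in S$. For $X$ disjoint from $S$, let
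\[
r_S(X)=\dim U_{S\cup X}-\dim U_S.
\]
We claim that every set $T$ of three indices, disjoint from $S$, contains an index $i$ such that
\begin{equation}
\label{eq:isolated}
r_S(X\cup\{i\})=r_S(X)+r_S(\{i\}),\qquad\text{for all }X\subset T\setminus\{i\}.
\end{equation}

Let $S'$ be the complement of $S\cup T$. Decompose $\R^k$ into $U_S$, $U_{S\cup T}\cap U_S^\perp$ and $U_{S\cup T}^\perp$, and let $\bA_t$ act on these subspaces as multiplication by $1/t$, $1$ and $t$, respectively. As $t\to\infty$,
\[
\bA_t\bV(t^2\btheta_S,\btheta_T,t^{-2}\btheta_{S'})\bA_t
\to
\diag\big(\bV_S(\btheta_S),\bV_T(\btheta_T),\bV_{S'}(\btheta_{S'})\big),
\]
where $\bV_T$ is the diagonal block of $\sum_{j\in T}\theta_j\bL_j$ on the second subspace, and similarly for the other two blocks. The limit is positive definite on the orthant, and its determinant is still divisible by $\theta_1\cdots\theta_\ell$. Its parameter set is therefore the orthant, which contains no line, so that the limit is injective. By Lemma~\ref{lem:curvature}(iii) it is flat. Its metric is a product, so $\bV_T$ is flat as well.

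By Lemma~\ref{lem:three}, $|\bV_T|=f^mp_0(g_1,g_2)$, for independent linear forms $f,g_1,g_2$. The three coordinates $\theta_j$, $j\in T$, are independent factors of this polynomial. Hence one of them, say $\theta_i$, is proportional to $f$, and the other two have the same span as $g_1$ and $g_2$. For $X\subset T$, the number $r_S(X)$ is the rank of the sum of the coefficient matrices of $\bV_T$ with index in $X$, which equals the total degree of $|\bV_T|$ in the variables $\btheta_X$. This proves~\eqref{eq:isolated}.

Now define $c_{ij}(S)=r_S(\{i\})+r_S(\{j\})-r_S(\{i,j\})$, and apply the claim to $T=\{i,j,h\}$. If the special index is $h$, then $c_{ij}(S\cup\{h\})=c_{ij}(S)$. If it is $i$ or $j$, then both numbers are zero. Hence $c_{ij}=c_{ij}(S)$ does not depend on $S$. The claim with $S=\emptyset$ shows that the pairs $\{i,j\}$ with $c_{ij}\ne0$ are disjoint. Let $B_1,\ldots,B_q$ be these pairs together with the remaining single indices. Since $r_{S\cup\{j\}}(\{i\})=r_S(\{i\})-c_{ij}$, adding one index at a time gives
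\[
k=\sum_i\dim U_{\{i\}}-\sum_{i<j}c_{ij}=\dim U_{B_1}+\cdots+\dim U_{B_q}.
\]
Therefore $\R^k=U_{B_1}\oplus\cdots\oplus U_{B_q}$. If $\bA$ maps these summands onto complementary coordinate subspaces, then $\bA\bV\bA^T$ is block diagonal, and its $i$-th block only depends on $\btheta_{B_i}$. Each block has at most two parameters and can be diagonalized.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:constant}]
Under~(i), after a linear transformation of $H$, we have $H'^TH'=\bW^{-1}$. Under~(ii) we have $H'\btheta=\mathbf0$, and we may assume that $H'\bJ^{-1}H'^T=\bI_{\ell-1}$. Since $\bJ^{-1}\nabla s=\btheta/k$, the mapping $\Phi=(\sqrt k\,s,H)$ then satisfies $\Phi'^T\Phi'=\bJ$. In both cases we obtain a local isometry to Euclidean space, which is smooth by the theorem of Myers and Steenrod~\cite{myers&steenrod1939}. Lemma~\ref{lem:curvature}(i) and~(iii) show that $\bV$ is flat. Lemma~\ref{lem:split} shows that~(iii) implies~(iv).

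Suppose that $\bV$ equals~\eqref{def:split}. Then $\bJ$ is the sum of the squares of the differentials of the logarithms of the diagonal elements. Separating within each block their mean from their deviations from the mean gives
\[
\bJ=\sum\dd s_i^2+\sum\dd z_i^2.
\]
In a block with two parameters, $\phi_{i2}/\phi_{i1}$ ranges over $(-1/\max_j\lambda_{ij},\infty)$, and the integral~\eqref{def:z} diverges logarithmically at both ends. Hence the $s_i$ and $z_i$ form an isometry from $\Theta$ onto $\R^\ell$. Since $ks=\sum\sqrt{k_i}\,s_i$, the same holds for $(\sqrt k\,s,H)$, with $H$ as described after the theorem. Multiplication of $\bphi$ by $e^t$ adds $t\sqrt{k_i}$ to $s_i$ and leaves $z_i$ unchanged, so $H$ is homogeneous of order zero. This gives $H'\bW H'^T=2\sigma_1\bI_{\ell-1}$, which proves~(ii), and the mapping $(s,H)$ satisfies~(i). Any other mapping with this property is a local isometry on $\Theta_1$, and hence differs from $H$ by an isometry of $\R^{\ell-1}$.
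\end{proof}

\paragraph{Proof of Theorem~\ref{th:spherical}.}
We first show that nonzero constant curvature determines the ranks of the singular matrices on the boundary.

\begin{lemma}
\label{lem:boundary}
Suppose that $\ell\geq3$, that $\bI_k\in\cL$, and that $\bV$ has constant curvature $c\neq0$. Let $\bfeta\in\partial\Theta$ be nonzero, let $\bP$ be the orthogonal projection on $\ker\bV(\bfeta)$, and let $\nu$ be the rank of $\bP$. Then $c=-k/(4\nu(k-\nu))$, and for every $\bA\in\cL$:
\begin{itemize}
\item[(a)] if $\bA\bP=\mathbf0$, then $\bA$ is a multiple of $\bV(\bfeta)$;
\item[(b)] $\bP\bA\bP$ is a multiple of $\bP$.
\end{itemize}
\end{lemma}
\begin{proof}
Write matrices in blocks according to $\ker\bV(\bfeta)$ and its orthogonal complement. Choose a basis of $\{\bA\in\cL:\bA\bP=\mathbf0\}$, extend it to a basis of $\{\bA\in\cL:\bP\bA\bP=\mathbf0\}$, and then to a basis of $\cL$. Apply the congruence by $\diag(t\bI_\nu,\bI_{k-\nu})$, multiply the three groups of basis elements by $1$, $t^{-1}$ and $t^{-2}$, respectively, and let $t\to\infty$. The limits are linearly independent and span a space
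\[
\cL_\infty=\cL_{22}\oplus\cL_{12}\oplus\cL_{11},
\]
whose summands are supported on the lower diagonal block, the off-diagonal blocks, and the upper diagonal block. Here $\cL_{22}=\{\bA\in\cL:\bA\bP=\mathbf0\}$ contains $\bV(\bfeta)$, and $\cL_{11}=\bP\cL\bP$ contains $\bP$. After a congruence of the lower block, $\cL_\infty$ contains $\bP$ and $\bI_k$. By Lemma~\ref{lem:curvature}(iii) it has constant curvature~$c$.

Since $\|\bP-(\nu/k)\bI_k\|^2=\nu(k-\nu)/k$, Lemma~\ref{lem:curvature}(ii) shows that every $\bB\in\cL_\infty$ of norm one that is orthogonal to $\bP$ and $\bI_k$ satisfies
\[
\frac{\nu(k-\nu)}k\,c=R(\bP,\bB)=\|\bP\circ\bB\|^2-\tr(\bP\bB^2),
\]
where we use that $\bP\circ\bB\in\cL_\infty$. The right hand side is zero for block diagonal $\bB$. Because $c\ne0$, both $\cL_{11}$ and $\cL_{22}$ must have dimension one, which proves~(a) and~(b). As $\ell\geq3$, we can then take $\bB\in\cL_{12}$, for which the right hand side equals $1/4-1/2$.
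\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:spherical}]
\emph{(i) implies (ii).}
Under~(i), $H'^TH'=h\bW^{-1}$, so that the product metric $\bW^{-1}$ is conformally flat on $U$. We use the Weyl--Schouten theorem, see Chapter~1 in~\cite{besse1987}. Let $P$ be the Schouten tensor. If $\ell\geq4$, the Weyl tensor vanishes, so that the sectional curvature of an orthonormal pair $\bu,\bv$ is $P(\bu,\bu)+P(\bv,\bv)$. Planes that contain the radial direction have curvature zero. Hence at each point $P(\bu,\bu)$ is the same for all unit vectors tangent to $\Theta_1$, and by Schur's lemma the curvature of $\Theta_1$ is locally constant. If $\ell=3$, write $\bW^{-1}=\dd t^2+g$, and let $K$ be the curvature of $g$. Then $P=K(g-\dd t^2)/2$, and the vanishing of the Cotton tensor gives $\dd K=0$. In both cases (ii) follows from Lemma~\ref{lem:curvature}(iii).

\emph{(ii) implies (iii).}
If $c=0$, we apply Lemma~\ref{lem:split}. Let $c\neq0$ and assume that $\bV(\btheta_0)=\bI_k$. By Lemma~\ref{lem:boundary}, there is an integer $1\leq m\leq k/2$ with $c=-k/(4m(k-m))$, such that the kernel at every nonzero boundary point has dimension $m$ or $k-m$.

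First suppose that some $K=\ker\bV(\bfeta)$, $\bfeta\in\partial\Theta$, has dimension $k-m$. Let $\lambda$ be the largest eigenvalue of $\bV(\bfeta)$. Then $\lambda\btheta_0-\bfeta$ is a nonzero boundary point. Its kernel lies in $K^\perp$ and has dimension at least $m$, so it equals $K^\perp$. Thus the projections on $K$ and $K^\perp$ belong to $\cL$. By Lemma~\ref{lem:boundary}(b), applied to both boundary points, $\bV$ is equivalent to a matrix of the form~\eqref{def:lorentz} with an injective linear mapping $\bC$. For $\bb\neq\mathbf0$, take $\phi_1$ and $\phi_2$ equal to the largest singular value of $\bC(\bb)$. This gives a boundary point, and the dimension of its kernel is the multiplicity of this singular value. So all $m$ singular values are equal, and $\bC(\bb)^T\bC(\bb)$ is $\bI_m$ times a positive definite quadratic form in $\bb$. Hence $\bV$ is of Lorentz type.

It remains to exclude that $m<k/2$ and that all these kernels have dimension $m$. We show that in this case
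\[
\psi(\btheta)=\log|\bJ(\btheta)|+\frac{2\ell}k\log|\bV(\btheta)|,
\]
which is homogeneous of order zero, attains a minimum on $\Theta$. (Its gradient is a multiple of the Tchebychev vector field of centroaffine geometry.) Let $\bfeta$ range over the compact set of boundary points with $\tr(\bV(\bfeta))=1$. Every point of $\Theta$ is proportional to $\btheta_0$ or to some $\btheta=\bfeta+\delta\btheta_0$ with $\delta>0$. Because the rank of $\bV(\bfeta)$ is constant, its nonzero eigenvalues are bounded away from zero, and the projection $\bP$ on its kernel is continuous in $\bfeta$. Let $\delta\leq1$, and let $\epsilon$ denote positive constants that do not depend on $\bfeta$ and $\delta$. Then $|\bV(\btheta)|\geq\epsilon\delta^m$. In an orthonormal basis of eigenvectors of $\bV(\bfeta)$, with eigenvalues $\mu_i\in[0,1]$, we have for $\bA=\bV(\bv)$,
\[
\bv^T\bJ(\btheta)\bv=\sum_{i,j}\frac{A_{ij}^2}{(\mu_i+\delta)(\mu_j+\delta)}
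\geq\max\left\{\frac{\|\bA\|^2}4,\frac{\|\bA\bP\|^2}{2\delta},\frac{\|\bP\bA\bP\|^2}{\delta^2}\right\},
\]
with Frobenius norms. By Lemma~\ref{lem:boundary}(a) and compactness, $\|\bA\bP\|\geq\epsilon\|\bA\|$ on the hyperplane $\tr(\bA)=0$. It follows that all eigenvalues of $\bJ(\btheta)$ are at least $\epsilon$, that $\ell-1$ of them are at least $\epsilon/\delta$, and, by taking $\bA=\bI_k$, that the largest is at least $\epsilon/\delta^2$. Therefore $|\bJ(\btheta)|\geq\epsilon\delta^{-\ell}$ and
\[
\psi(\btheta)\geq\log\epsilon+\ell\left(1-\frac{2m}k\right)\log\frac1\delta.
\]
This tends to infinity as $\delta\to0$, uniformly in $\bfeta$, so the minimum is attained.

An equivalence changes $\psi$ by a constant, so we may now assume that $\bV(\btheta)=\bI_k$ at the minimum. Let $\bA_1,\ldots,\bA_\ell$ be an orthonormal basis of $\cL$ with $\bA_\ell=\bI_k/\sqrt k$. The derivative of $\psi$ in the direction $\bB\in\cL$ is $-2\sum_{i=1}^\ell\tr(\bA_i^2\bB)+(2\ell/k)\tr(\bB)$. Since it vanishes, $\sum_{i<\ell}\Pi(\bA_i^2)=(\ell-1)\bI_k/k$. Moreover, $\|\Pi(\bA_i^2)\|^2\geq\langle\bA_i^2,\bA_\ell\rangle^2=1/k$. Lemma~\ref{lem:curvature}(ii) gives
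\[
(\ell-1)(\ell-2)c
=\sum_{i,j<\ell}\|\Pi(\bA_i\circ\bA_j)\|^2-\Big\|\sum_{i<\ell}\Pi(\bA_i^2)\Big\|^2
\geq\frac{\ell-1}k-\frac{(\ell-1)^2}k.
\]
Hence $c\geq-1/k$, that is, $4m(k-m)\geq k^2$. This contradicts $m<k/2$.

\emph{(iii) implies (i).}
For split structures this follows from Theorem~\ref{th:constant}. For~\eqref{def:lorentz}, put $u=\phi_1-\|\bb\|^2/\phi_2$ and $\bw=\bb/\phi_2$, so that $p=u^m\phi_2^{k-m}$ and $\rho^2=u/\phi_2$. The Hessian of $u$ is $-2\phi_2\|\dd\bw\|^2$, and hence
\[
\bJ=m(\dd\log u)^2+(k-m)(\dd\log\phi_2)^2+\frac{2m}{\rho^2}\|\dd\bw\|^2
=k\,\dd s^2+\frac{a^2\dd\rho^2+2m\|\dd\bw\|^2}{\rho^2}.
\]
The last term is the half-space model of hyperbolic space with curvature $-1/a^2$. By Lemma~\ref{lem:curvature}(i), the mapping~\eqref{def:H lorentz} satisfies
\[
H'^TH'=a^2\dd\rho^2+a^2\omega^2\rho^2\dd s^2+2m\|\dd\bw\|^2=2\sigma_1\rho^2\bW^{-1},
\]
which is equivalent to $H'\bW H'^T=2\sigma_1\rho^2\bI_\ell$.
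\end{proof}

\paragraph{Proof of Corollary~\ref{cor:mixed}.}
\begin{proof}
If $\bA\bV\bA^T$ is diagonal, then so is $\bD=\bA\bL_1\bA^T=\bA\bA^T$, and the orthogonal matrix $\bD^{-1/2}\bA$ diagonalizes all $\bL_j$. The diagonal elements of $\bA\bV\bA^T$ are then linear forms whose coefficient vectors are positive multiples of the vectors of joint eigenvalues. Conversely, commuting $\bL_j$ can be diagonalized simultaneously. In both directions, the decomposition of $\R^\ell$ in~(i) corresponds to the grouping of the parameters in~\eqref{def:split}. This proves~(i).

In~(ii), either condition implies that the $\bL_j$ commute, so we may take them to be diagonal. Let $N$ be the number of distinct vectors of joint eigenvalues. The algebra generated by $\cL$ has dimension $N$, so $\cL$ is closed under multiplication if and only if $N=\ell$. These vectors span $\R^\ell$. If $N=\ell$, they form a basis, and $\bV$ is split by~(i). Conversely, they are vertices of a box in the hyperplane with first coordinate $1$, and no three vertices of a box are collinear. Hence each $E_i$ in~(i) contains at most $\dim E_i$ of them, which gives $N=\ell$.
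\end{proof}

\end{document}
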